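# The prediction error of the Lasso in dense regimes: a two-sided bound for arbitrary loadings and noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso can predict well from omics data even when the regression coefficient is dense. Bratsberg, Thoresen and Goeman studied this under the joint latent variable model and stated a bound of order $1/n$ for the in-sample prediction error at one value of the penalty. We determine the error itself in the Gaussian model. With $m$ latent variables, it is given by a deterministic convex problem in $m+1$ unknowns, up to a finite-sample remainder. The result is uniform in the penalty and allows arbitrary loadings and an arbitrary noise covariance. It shows that the stated $1/n$ bound fails for all bounded loadings. For correlated noise with unequal variances and regularly distributed loadings, we find the error in closed form: it falls with the number of predictors $p$ until $\log p\asymp n^{1/3}$, and then rises. For heavy-tailed loadings the best attainable error falls as a power of $p$. Under pervasiveness alone, its worst-case order is exactly $\sqrt{\log p/n}$.

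**Keywords:** high-dimensional omics; Lasso; latent variable models; heteroscedastic noise; Gaussian comparison.

## 1 Introduction

A typical omics study measures thousands of molecular variables on a modest number of subjects. The variables are noisy, and many of them respond to the same few biological processes. If these processes also drive the phenotype, then almost every variable carries some information about it. A prediction rule based on a short list of variables is nevertheless attractive, and the Lasso (Tibshirani 1996) is the usual way to obtain one.

Bratsberg et al. (2025) formalized this situation with a joint latent variable model. They argued that the Lasso predicts well there, and that additional predictors help. We ask how large its error actually is, and how this depends on the loadings, the noise and the penalty.

### 1.1 Earlier work on Lasso prediction

When the coefficient vector has bounded $\ell_1$-norm, the standard guarantee is the slow rate $\sqrt{\log p/n}$ (Greenshtein and Ritov 2004; Dalalyan et al. 2017). Theorem 1 of Bratsberg et al. (2025) states a bound of order $1/n$ for the latent variable model. Bunea et al. (2022) compare the Lasso with other predictors in the same model, and Bing et al. (2021) observed numerically that its error levels off as $p$ grows. Lower bounds of order $n^{-1/2}$ are known for specially constructed designs with sparse coefficients (Dalalyan et al. 2017; Zhang et al. 2017). Van de Geer (2018) raised the question of tight bounds without sparsity.

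Precise error formulas for Gaussian designs can be derived from the comparison inequality of Gordon (1985) and its convex form (Thrampoulidis et al. 2015). For the Lasso, see Miolane and Montanari (2021) and Celentano et al. (2023). Their results assume a well-conditioned covariance, whereas our condition number is of order $p$. Han (2023) treats vanishing risk for constrained least squares with an isotropic design, and Lecué and Shang (2026) study sharp Lasso rates by decomposing the feature space. An error that decreases logarithmically in $p$ is known for $\ell_1$-interpolation with isotropic features (Wang et al. 2022).

Our proof also rests on Gaussian comparison. Splitting off a few signal directions before applying it is an idea used by Zhou et al. (2022). Our Lemma 1 is a variant of the convexity argument of Chatterjee (2014).

### 1.2 A two-sided bound

We define a deterministic function $R(\lambda)$ and bound its distance from the prediction error, simultaneously over the penalty $\lambda$. A term of order $1/n$ does appear, up to a logarithm, but only in the remainder. The main term $R(\lambda)$ is usually much larger. The bound of Bratsberg et al. (2025) therefore has to be replaced, although their conclusion that more predictors help is correct in wide regimes that we identify.

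### 1.3 Illustrative example

Let $y=f+\epsilon$, where $f$ and $\epsilon$ are independent standard normal variables. Half of the predictors equal $2f$ plus noise with standard deviation 1. The others equal $f$ plus noise with standard deviation 2. Put $L=\sqrt{2\log(p/\sqrt n)}$ and $\lambda=2\ell L/\sqrt n$. By Theorem 2 below, the prediction error is asymptotic to

$$\frac{4}{\sqrt n\,L}+\{4+(\ell-2)^2\}\frac{L^2}{n}\quad(2<\ell<3),\qquad\quad \frac{1}{\sqrt n\,L}+\frac{1+(\ell-1)^2}{4}\,\frac{L^2}{n}\quad(\ell>3).$$

If $p$ is a power of $n$, the first terms dominate. The error then decreases with $p$, and it drops by a factor of four when $\ell$ passes 3. Below that value it is governed entirely by the less informative predictors.

### 1.4 Outline of the paper

Section 2 describes the model. Section 3 gives the finite-sample theorem, and Section 4 evaluates it for several types of loadings. Section 5 discusses its scope. All proofs are in the appendices.

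## 2 Joint latent variable model

We observe $n\ge2$ independent copies of

$$y=\beta^Tf+\epsilon,\qquad x=A^Tf+e, \tag{1}$$

where $f\sim N(0,I_m)$, $\epsilon\sim N(0,\sigma^2)$ and $e\sim N(0,\Psi)$ are independent, $\sigma>0$, and $\Psi$ is positive definite. The loading matrix $A\in\mathbb R^{m\times p}$ has columns $a_j$. We write $s_j=\Psi_{jj}^{1/2}$ and $\bar s=\max_js_j$, and $\|\cdot\|$ is the Euclidean norm.

The regression coefficient is $\gamma_0=(A^TA+\Psi)^{-1}A^T\beta$. The part of the signal that cannot be recovered from $x$ has variance

$$\sigma_0^2=\mathrm E(\beta^Tf-\gamma_0^Tx)^2=\beta^T(I+A\Psi^{-1}A^T)^{-1}\beta .$$

Our main theorem needs no further assumption. For asymptotic statements we add variables one at a time and use the two conditions of Bratsberg et al. (2025).

- **A.1** The spectrum of $\Psi$ stays in a fixed interval $[k,K]\subset(0,\infty)$.
- **A.2** $AA^T/p$ converges to a positive definite matrix.

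They imply $\sigma_0^2=O(1/p)$ and $\|\gamma_0\|_1=O(1)$.

## 3 Prediction error along the Lasso path

Let $X\in\mathbb R^{n\times p}$ and $\mathbf y\in\mathbb R^n$ contain the data, and define

$$\hat\gamma_\lambda\in\arg\min_\gamma\Big\{\frac1n\|\mathbf y-X\gamma\|^2+\lambda\|\gamma\|_1\Big\},\qquad \mathrm{MSE}(\lambda)=\frac1n\|X(\hat\gamma_\lambda-\gamma_0)\|^2 .$$

For $u\in\mathbb R^m$ and $\varsigma\in\mathbb R$, put

$$D_\lambda(u,\varsigma)^2=\mathrm E\min\Big\{b^T\Psi^{-1}b:\ \big\|A^Tu+\varsigma e/\sqrt n-b\big\|_\infty\le\lambda/2\Big\},$$

$$\phi_\lambda(u,\varsigma)^2=(\sigma-\varsigma)^2+\|u\|^2+D_\lambda(u,\varsigma)^2 .$$

Thus $D_\lambda$ is the root mean square distance from a Gaussian vector to a cube. Both $D_\lambda$ and $\phi_\lambda$ are convex. Define

$$(u_\lambda,\varsigma_\lambda)=\arg\min_{u,\varsigma}\big\{\phi_\lambda(u,\varsigma)^2-2\beta^Tu\big\},\qquad R(\lambda)=\phi_\lambda(u_\lambda,\varsigma_\lambda)^2. \tag{2}$$

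The minimizer is unique by strong convexity. Finally, let

$$\Lambda=n+\log p+\|\beta\|/\sigma+\max_j\|a_j\|/\bar s .$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Consider model (1) with any $m,p,A,\beta$ and $\Psi$, and let $t>0$ satisfy*

$$\Delta:=\frac{\sigma^2(m\log\Lambda+t^2)}{n}+\sigma_0^2\le c\sigma^2 .$$

*Then, with probability at least $1-e^{-t^2}$,*

$$\big|\mathrm{MSE}(\lambda)-R(\lambda)\big|\le C\big(\Delta+\Delta^{1/4}\mu^{3/4}+\sigma^{-1/2}\mu^{5/4}\big) \tag{3}$$

*simultaneously for all $\lambda\ge\sigma\bar s/n$ at which $\mu:=\min\{\mathrm{MSE}(\lambda),R(\lambda)\}\le c\sigma^2$.*

**Remark 1.** By (3), $\mathrm{MSE}(\lambda)/R(\lambda)$ is close to one whenever $\Delta\ll R(\lambda)\ll\sigma^2$. Because the statement is uniform, it also applies to a penalty chosen from the data.

**Remark 2.** The constants do not depend on $m$. The theorem therefore covers a growing number of latent variables, a case left open by Bratsberg et al. (2025).

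**Remark 3.** For diagonal $\Psi$ and $\varsigma>0$,

$$D_\lambda(u,\varsigma)^2=\frac{\varsigma^2}{n}\sum_{j,\pm}M_2\Big(\frac{\sqrt n\,(\lambda/2\pm a_j^Tu)}{\varsigma s_j}\Big),\qquad M_2(z)=(1+z^2)\{1-\Phi(z)\}-z\varphi(z),$$

where $\Phi$ and $\varphi$ are the standard normal distribution function and density.

## 4 Rates of convergence

Throughout this section, A.1 and A.2 hold, and $m$, $\sigma$ and $\beta\ne0$ are fixed. We let $n\to\infty$ with $p\ge n$ and $\log p=o(n)$, and write

$$L=\sqrt{2\log(p/\sqrt n)},\qquad\text{so that}\qquad \log p\le L^2\le2\log p .$$

### 4.1 Correlated noise with unequal variances

We first suppose that no kind of variable is exceptionally rare.

- **A.3** All pairs $(a_j,s_j)$ lie in a compact set $\mathcal S$. Every open set that meets $\mathcal S$ contains a proportion of the pairs that is bounded away from zero as $p\to\infty$.

This holds almost surely if the pairs are drawn independently from a distribution with compact support $\mathcal S$. Let $s_{\max}$ be the largest value of $s$ on $\mathcal S$. For $\ell>s_{\max}$, define

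$$V(\ell)=\max\big\{\beta^Tv:\ |a^Tv|+s\le\ell\ \text{ for all }(a,s)\in\mathcal S\big\}. \tag{4}$$

The function $V$ is finite and concave, hence differentiable outside a countable set. Where it is differentiable, put $\kappa_\ell=\ell V'(\ell)-V(\ell)$.

**Theorem 2.** *Assume A.3, and let $\lambda=2\ell\sigma L/\sqrt n$ with $\ell>s_{\max}$ fixed. Suppose that $V$ is differentiable at $\ell$ and that (4) has a unique maximizer $v_\ell$. Then $\kappa_\ell>0$ and*

$$\mathrm{MSE}(\lambda)=\{1+o_P(1)\}\Big\{\frac{2\sigma\kappa_\ell}{\sqrt n\,L}+\big(\kappa_\ell^2+\sigma^2\|v_\ell\|^2\big)\frac{L^2}{n}\Big\}. \tag{5}$$

*If $\log p=o(n^{1/3})$, the second term is negligible and uniqueness of $v_\ell$ is not needed.*

**Remark 4.** The expression in (5) decreases with $p$ until $\log p\asymp n^{1/3}$ and increases afterwards. Its minimum over $p$ is asymptotic to

$$3(\sigma\kappa_\ell)^{2/3}(\kappa_\ell^2+\sigma^2\|v_\ell\|^2)^{1/3}\,n^{-2/3}.$$

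**Remark 5.** The noise correlations do not enter (5), but the variances do. If $\mathcal S$ is the product of a set of loadings and a set of noise levels, only $s_{\max}$ enters (4). The error is then the same, to first order, as if every variable were as noisy as the worst one.

**Remark 6.** Concavity of $V$ makes $\kappa_\ell$ nonincreasing. When $\log p=o(n^{1/3})$, raising $\ell$ therefore never hurts to first order. Section 1.3 shows that it can help substantially.

### 4.2 The best attainable error

Let $\mathrm{MSE}^*=\inf_{\lambda>0}\mathrm{MSE}(\lambda)$ and $R^*=\inf_{\lambda>0}R(\lambda)$. No tuning rule can do better than $\mathrm{MSE}^*$. Besides bounded loadings, we consider loadings with a power-law tail.

- **A.4** There are $\nu>2$ and $c_1,c_2>0$ such that, for all $p$, all unit vectors $v$ and all $x\ge1$,
$$c_1px^{-\nu}-c_2\le\#\{j\le p:|a_j^Tv|>x\}\le c_2px^{-\nu}.$$

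For example, take $m=1$ and $a_j=2q_j^{1/\nu}$, where $q_j$ is the largest power of two dividing $j$. These loadings satisfy A.2 and A.4.

Below, $\lesssim$ and $\asymp$ denote inequalities up to constants that hold with probability tending to one.

**Theorem 3.**

*(a) We always have $\mathrm{MSE}^*\lesssim\sqrt{\log p/n}$. There is a model with bounded loadings and $p=n$ in which $\mathrm{MSE}^*\asymp\sqrt{\log p/n}$.*

*(b) If $\sup_j\|a_j\|<\infty$, then*

$$\mathrm{MSE}^*\gtrsim\frac1{\sqrt{n\log p}}+\frac{\log p}{n}.$$

*Under A.3, this is the exact order.*

*(c) If A.4 holds and $p=o\{(n/\log n)^{\nu/2}\}$, then*

$$\mathrm{MSE}^*\asymp\Big(\frac{\log p}{n}\Big)^{\frac{\nu-2}{2\nu-2}}\,p^{-\frac1{\nu-1}} .$$

*In (b) and (c), $\mathrm{MSE}^*/R^*\to1$ in probability.*

**Remark 7.** The lower bound in (b) is at least of order $n^{-2/3}$. Hence the $1/n$ bound in Theorem 1 of Bratsberg et al. (2025) cannot hold with constants independent of $n$, whatever penalty is used. Their proof estimates a covering number at a single radius, while the entropy condition of Van de Geer and Lederer (2013) that it invokes concerns all small radii.

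## 5 Discussion

Conditions A.1 and A.2 describe the eigenvalues of the covariance matrix, and these do not determine how well the Lasso predicts. Under the same two conditions, the best attainable error may follow the slow rate, improve on it by a factor $\log p$, or decrease as a power of $p$. The difference lies in how loadings and noise levels are distributed over the individual variables. Problem (2) captures this dependence.

Our results concern Gaussian data, the in-sample error, and the Lasso without data-dependent standardization of the columns. Fixed penalty weights can be absorbed into $A$ and $\Psi$. Theorem 1 gives no relative precision for errors of order $m\log\Lambda/n$ or smaller. The convergence in (5) may be slow, since it relies on $L$ being large; problem (2) does not use that approximation.

## Appendix A: Proofs for Section 3

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ are absolute. Write $X=FA+Z\Psi^{1/2}$ and $\mathbf y=F\beta+\boldsymbol\epsilon$, where $F$ and $Z$ have independent standard normal entries. Put $\bar\epsilon=\boldsymbol\epsilon/\sqrt n$ and

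$$\mathcal P_\lambda=\{r\in\mathbb R^n:\|X^Tr\|_\infty\le\sqrt n\,\lambda/2\}.$$

By the optimality conditions of the Lasso, $\hat r=(\mathbf y-X\hat\gamma_\lambda)/\sqrt n$ is the projection of $\mathbf y/\sqrt n$ onto $\mathcal P_\lambda$. Expanding the squared distance gives

$$\hat r=\arg\min_{r\in\mathcal P_\lambda}\big\{\|r-\bar\epsilon\|^2-2\beta^TF^Tr/\sqrt n\big\},\qquad \|\hat r-\bar\epsilon\|=\|X\hat\gamma_\lambda-F\beta\|/\sqrt n. \tag{6}$$

Problems (2) and (6) have the same form. Lemma 1 compares two such problems, and Lemma 2 verifies its hypothesis.

**Lemma 1.** *For $i=1,2$, let $\phi_i\ge0$ be a convex function on a convex set $\mathcal C_i$, let $l_i$ be linear, and let $x_i$ minimize $\phi_i^2-l_i$ over $\mathcal C_i$. Put $\rho_i=\phi_i(x_i)$ and $\rho=\min(\rho_1,\rho_2)$, and let $\omega>0$. Suppose that, for $\{i,i'\}=\{1,2\}$, every $x\in\mathcal C_i$ with $\phi_i(x)\le2(\rho+\omega)$ has a partner $x'\in\mathcal C_{i'}$ with*

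$$\phi_{i'}(x')\le\phi_i(x)+\omega,\qquad l_{i'}(x')\ge l_i(x)-\omega^2 .$$

*Then $|\rho_1-\rho_2|\le2\omega+\sqrt{2\rho\omega}$.*

*Proof.* Compare $x_i$ with $x_i+a(x-x_i)$, use convexity of $\phi_i$, and let $a\downarrow0$. This gives

$$l_i(x)-l_i(x_i)\le2\rho_i\{\phi_i(x)-\rho_i\}\qquad(x\in\mathcal C_i). \tag{7}$$

We may assume $\rho_1=\rho$. Put $h=(2\rho\omega+\omega^2)^{1/2}\le\rho+\omega$, and suppose that $\rho_2>\rho+\omega+h$.

Let $x'$ be a partner of $x_1$. By (7), $l_2(x_2)-l_2(x')\ge2\rho_2(\rho_2-\rho-\omega)$. With $a=h/(\rho_2-\rho-\omega)$, the point $x=(1-a)x'+ax_2$ therefore satisfies

$$\phi_2(x)\le\rho+\omega+h,\qquad l_2(x)\ge l_1(x_1)-\omega^2+2\rho_2h .$$

Applying (7) to a partner of $x$ gives $2\rho_2h-2\omega^2\le2\rho(2\omega+h)$. This says $\rho_2-\rho\le h$, a contradiction. Hence $\rho_2-\rho\le\omega+h\le2\omega+\sqrt{2\rho\omega}$. ∎

We use the Gaussian min-max theorem in the following form (Gordon 1985; Thrampoulidis et al. 2015). Let the matrix $W$ and the vectors $g,h$ have independent standard normal entries. For compact sets $S_1,S_2$ and a continuous function $\psi$, put

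$$\Gamma=\min_{r\in S_1}\max_{q\in S_2}\{r^TWq+\psi(q)\},\qquad \Gamma'=\min_{r\in S_1}\max_{q\in S_2}\{\|r\|g^Tq+\|q\|h^Tr+\psi(q)\}.$$

Then $P(\Gamma\le0)\le2P(\Gamma'\le0)$. If both sets are convex and $\psi$ is concave, then also $P(\Gamma>0)\le2P(\Gamma'>0)$.

**Lemma 2.** *Let $\delta=\{(m\log\Lambda+t^2)/n\}^{1/2}\le c$ and $\lambda_0=\sigma\bar s/n$. With probability at least $1-e^{-t^2}/2$, the following holds for all $\lambda\ge\lambda_0$ and $0\le\rho\le c\sigma$, where $\rho^+=\rho+C(\sigma\delta+\rho^2/\sigma)$.*

*(i) If $r\in\mathcal P_\lambda$ and $\|r-\bar\epsilon\|=\rho$, there is $(u,\varsigma)$ with $\phi_\lambda(u,\varsigma)\le\rho^+$.*

*(ii) If $\phi_\lambda(u,\varsigma)=\rho$, there is $r\in\mathcal P_\lambda$ with $\|r-\bar\epsilon\|\le\rho^+$.*

*In both cases the new point can be chosen so that $\|u-F^Tr/\sqrt n\|\le C\sigma\Lambda^{-2}$.*

*Proof.* For small $c$, the condition on $\delta$ forces $n$ and $\Lambda$ to be large, and $m+1<n$. Let $B=(\boldsymbol\epsilon/\sigma,F)/\sqrt n$, and let $\mathcal U$ be its column space. By Gaussian concentration, with probability at least $1-e^{-t^2}/4$, all singular values of $B$ are $1+O(\delta)$ and the columns of $X$ satisfy

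$$\max_j\|X_j\|\le C\sqrt n\,\bar s\Lambda. \tag{8}$$

*Step 1: coordinates.* To a pair $(r_1,d)\in\mathcal U\times[0,\infty)$ we associate

$$(\alpha,u)=B^Tr_1,\qquad \varsigma=(\|r_1\|^2+d^2)^{1/2}.$$

In particular, $u=F^Tr_1/\sqrt n$. If $\varsigma\le2\sigma$, the bound on the singular values gives

$$\varsigma=\|(\alpha,u,d)\|+O(\sigma\delta),\qquad \|(r_1-\bar\epsilon,d)\|=\|(\alpha-\sigma,u,d)\|+O(\sigma\delta).$$

If also $\alpha\ge\sigma/2$, then $0\le\|(\alpha,u,d)\|-\alpha\le(\|u\|^2+d^2)/\sigma$. Hence

$$\big|\,\|(r_1-\bar\epsilon,d)\|-\|(\varsigma-\sigma,u,d)\|\,\big|\le C\sigma\delta+(\|u\|^2+d^2)/\sigma. \tag{9}$$

Both conditions hold when $\|(r_1-\bar\epsilon,d)\|$ is at most a small multiple of $\sigma$.

Conversely, let $(u,\varsigma,d)$ be given, with $d\ge0$ and $\|(\varsigma-\sigma,u,d)\|$ at most a small multiple of $\sigma$. Increase $\alpha$ from zero until the vector $r_1\in\mathcal U$ with $B^Tr_1=(\alpha,u)$ satisfies $\|r_1\|^2+d^2=\varsigma^2$. The approximation for $\varsigma$ shows that $\alpha\ge\sigma/2$ at this point, so (9) holds again.

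*Step 2: a fixed point.* Condition on $(F,\boldsymbol\epsilon)$. Fix $\lambda$ and a pair $(r_1,d)$ with $\varsigma\le2\sigma$, and put

$$\mathcal K=\sqrt n\,\Psi^{-1/2}\big([-\lambda/2,\lambda/2]^p-A^Tu\big).$$

For $r_2\in\mathcal U^\perp$, we have $r_1+r_2\in\mathcal P_\lambda$ exactly when

$$\mathrm{dist}(Z^Tr_1+Z^Tr_2,\mathcal K)=\max_{\|q\|\le1}\Big\{r_2^TZq+q^TZ^Tr_1-\max_{b\in\mathcal K}q^Tb\Big\}$$

vanishes. The restriction of $Z^T$ to $\mathcal U^\perp$ is independent of $Z^Tr_1$. We can therefore apply the min-max theorem conditionally on $Z^Tr_1$, with $h$ standard normal in $\mathcal U^\perp$. Put

$$\Xi=\mathrm{dist}(Z^Tr_1+dg,\mathcal K)-d\|h\|.$$

If $S_1$ is the sphere of radius $d$ in $\mathcal U^\perp$, then $\Xi>0$ implies $\Gamma'>0$: choose a unit vector $q$ that attains the distance. If $S_1$ is the ball of radius $d$, then $\Xi\le0$ implies $\Gamma'\le0$: choose $r_2=-dh/\|h\|$.

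The vector $Z^Tr_1+dg$ has law $N(0,\varsigma^2I)$, and its root mean square distance to $\mathcal K$ is $\sqrt nD_\lambda(u,\varsigma)$. For $x\ge\sqrt{m+1}$, concentration of this distance and of $\|h\|$ gives

$$\Xi=\sqrt n\{D_\lambda(u,\varsigma)-d\}+O(\sigma x)$$

with probability at least $1-4e^{-x^2/2}$. Take $x=C\sqrt n\delta$. Outside an event of probability $8e^{-x^2/2}$, we obtain the following for an absolute constant $C_1$.

- (N1) If $r_1+r_2\in\mathcal P_\lambda$ for some $r_2\in\mathcal U^\perp$ with $\|r_2\|=d$, then $D_\lambda(u,\varsigma)\le d+C_1\sigma\delta$.
- (N2) If $D_\lambda(u,\varsigma)\le d-C_1\sigma\delta$, then $r_1+r_2\in\mathcal P_\lambda$ for some $r_2\in\mathcal U^\perp$ with $\|r_2\|\le d$.

*Step 3: all points.* Let $\varepsilon=\Lambda^{-2}$ and $\lambda_1=\sigma\bar s\Lambda^2$. Take a $\sigma\Lambda^{-5}$-net of the pairs $(r_1,d)$ with $\varsigma\le2\sigma$, together with the grid of penalties $\lambda_0(1+\varepsilon)^i\le2\lambda_1$, $i\ge0$. There are at most $\Lambda^{Cm}$ combinations. If the constant in $x$ is large, (N1) and (N2) hold for all of them with probability at least $1-e^{-t^2}/4$.

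Two properties follow from the definition of $D_\lambda$. First, $D_{a\lambda}(au,a\varsigma)=aD_\lambda(u,\varsigma)$ for $a>0$. Second,

$$D_{\lambda'}(u',\varsigma)\le D_\lambda(u,\varsigma)\quad\text{if}\quad\|A^T(u'-u)\|_\infty\le(\lambda'-\lambda)/2. \tag{10}$$

Let $\lambda\in[\lambda_0,\lambda_1]$, and let $\lambda'$ be the first grid value that is at least $(1+\varepsilon)\lambda$. Note that $\varepsilon\lambda\ge\sigma\bar s\Lambda^{-3}$ and $\lambda'/\lambda=1+O(\varepsilon)$.

For (i), write $r=r_1+r_2$ along $\mathcal U$ and $\mathcal U^\perp$. Round $(r_1,\|r_2\|)$ to a net point $(r_1',d')$, with associated coordinates $(u',\varsigma')$. Replace $r_2$ by a nearest vector in $\mathcal U^\perp$ of length $d'$. This moves $r$ by at most $\sigma\Lambda^{-5}$, so by (8) the new vector lies in $\mathcal P_{\lambda'}$. By (N1) and homogeneity, the point $(u,\varsigma)=(\lambda/\lambda')(u',\varsigma')$ satisfies $D_\lambda(u,\varsigma)\le d'+C_1\sigma\delta$. Rounding and rescaling change the coordinates by $O(\sigma\varepsilon)$, and (9) gives (i).

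For (ii), put $d=D_\lambda(u,\varsigma)+(C_1+1)\sigma\delta$ and take $r_1$ from the converse part of Step 1. Round $(r_1,d)$ to a net point $(r_1',d')$, with coordinates $(u',\varsigma')$. Put $a=\varsigma'/\varsigma=1+O(\Lambda^{-5})$. Then

$$\|A^T(u'-au)\|_\infty\le C\sigma\bar s\Lambda^{-4}\le(\lambda'-a\lambda)/2 .$$

By (10) and homogeneity, $D_{\lambda'}(u',\varsigma')\le aD_\lambda(u,\varsigma)\le d'-C_1\sigma\delta$. Take $r_2$ from (N2) and put $r=(\lambda/\lambda')(r_1'+r_2)\in\mathcal P_\lambda$. Then (9) gives (ii).

Finally, let $\lambda>\lambda_1$. By (8), $\mathcal P_{\lambda_1}$ contains the ball of radius $2\sigma$. Statement (i) follows from the case $\lambda_1$, because $\phi_\lambda\le\phi_{\lambda_1}$. In (ii) we may take $r=r_1$. ∎

### Proof of Theorem 1

Work on the event of Lemma 2, and put $\hat\rho=\|\hat r-\bar\epsilon\|$. The vector $X\gamma_0-F\beta$ has independent $N(0,\sigma_0^2)$ entries. Outside a further event of probability $e^{-n/2}\le e^{-t^2}/2$, (6) therefore gives

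$$\big|\sqrt{\mathrm{MSE}(\lambda)}-\hat\rho\big|\le2\sigma_0 .$$

Let $\rho=\min\{\hat\rho,\sqrt{R(\lambda)}\}\le\sqrt\mu+2\sigma_0$ and $\omega=C_2(\sigma\delta+\rho^2/\sigma)$. Choose $C_2$ large, and then the constant $c$ of the theorem small. Lemma 2 then applies at all levels up to $2(\rho+\omega)$, and its error there is at most

$$C\{\sigma\delta+8(\rho^2+\omega^2)/\sigma\}\le\omega .$$

At corresponding points, the linear terms of (2) and (6) differ by at most $C\|\beta\|\sigma\Lambda^{-2}\le C\sigma^2/n\le\omega^2$. Lemma 1 now gives $|\hat\rho-\sqrt{R(\lambda)}|\le2\omega+\sqrt{2\rho\omega}$. Since $\omega\le C(\Delta^{1/2}+\mu/\sigma)$, it follows that

$$\big|\sqrt{\mathrm{MSE}(\lambda)}-\sqrt{R(\lambda)}\big|\le C\big(\Delta^{1/2}+\Delta^{1/4}\mu^{1/4}+\sigma^{-1/2}\mu^{3/4}\big).$$

If $b$ denotes the left side, then $|\mathrm{MSE}(\lambda)-R(\lambda)|=b(2\sqrt\mu+b)$. Using $\sqrt{\Delta\mu}\le\Delta+\Delta^{1/4}\mu^{3/4}$ and $\mu\le\sigma^2$, we obtain (3). ∎

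## Appendix B: Proofs for Section 4

Constants may now depend on the fixed features of the model. Put $\tau=\sigma/\sqrt n$, and rescale by $u=\tau w$, $\varsigma=\sigma\theta$ and $\lambda=2\tau T$. Then $\phi_\lambda^2=\tau^2H$, where

$$H(w,\theta)=n(1-\theta)^2+\|w\|^2+G(w,\theta),\qquad G=D_\lambda^2/\tau^2 .$$

Problem (2) is to minimize $H-2\beta^Tw/\tau$. Its minimizer satisfies, for every $\xi\in\mathbb R^m$,

$$H(w+\xi,\theta)\ge H(w,\theta)+2\beta^T\xi/\tau,\qquad H(w,\theta)\le H(0,1)+2\beta^Tw/\tau. \tag{11}$$

Let $G_0$ and $H_0$ be the same functions with $\Psi$ replaced by its diagonal. Put $M_i(z)=\int_z^\infty(x-z)^i\varphi(x)\,dx$. For $\theta>0$, define

$$\chi_j=a_j^Tw+\theta e_j,\qquad \zeta_j=\frac{\mathrm{sign}(\chi_j)(|\chi_j|-T)_+}{s_j^2},\qquad z_j^\pm=\frac{T\mp a_j^Tw}{\theta s_j}.$$

Then

$$G_0=\sum_js_j^2\,\mathrm E\zeta_j^2=\theta^2\sum_{j,\pm}M_2(z_j^\pm),\qquad \frac kK\,G_0\le G\le\frac Kk\,G_0. \tag{12}$$

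By Jensen's inequality, variable $j$ contributes at least $(|a_j^Tw|-T)_+^2/K$ to $G_0$. Differentiation and Gaussian integration by parts show that the minimizer of the diagonal problem satisfies

$$w+A\,\mathrm E\zeta=\beta/\tau,\qquad n(1-\theta)=\theta Q,\qquad Q:=\sum_{j,\pm}M_0(z_j^\pm). \tag{13}$$

We need three further facts.

**Gaussian tails.** As $z\to\infty$, $M_i(z)\sim i!\,\varphi(z)/z^{i+1}$. Hence $pM_i(L)\asymp\sqrt n/L^{i+1}$ and $pM_i(2L)\to0$. The ratio $-M_2'/M_2=2M_1/M_2$ is asymptotic to $z$, and is at most $C(1+z_+)$ everywhere. Consequently,

$$M_2(z+O(1/L))\le C\{M_2(z)+M_2(2L)\}\quad\text{uniformly in }z. \tag{14}$$

**Points with small $H$.** Suppose that $H(w,\theta)=O(\sqrt nL)$, or equivalently $H_0(w,\theta)=O(\sqrt nL)$. For fixed $\varepsilon\in(0,1)$, we have $pM_2((1-\varepsilon)L)/(\sqrt nL)\to\infty$. Also $L=o(\sqrt n)$. Therefore

$$\theta\to1,\qquad \#\{j:\min_\pm z_j^\pm\le(1-\varepsilon)L\}=o(p),\qquad T\ge cL. \tag{15}$$

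**The slow rate.** Let $\bar sL\le T=O(L)$, so that $H(0,1)=O(\sqrt n/L^3)$. By A.2, the vector $\gamma^\circ=A^T(AA^T)^{-1}\beta$ has $\|\gamma^\circ\|=O(p^{-1/2})$, and hence $\|\gamma^\circ\|_1=O(1)$. Thus

$$\beta^Tw=\gamma^{\circ T}A^Tw\le T\|\gamma^\circ\|_1+\|\gamma^\circ\|\Big\{\sum_j(|a_j^Tw|-T)_+^2\Big\}^{1/2}\le CT+C\sqrt{H/p}.$$

With (11) and $p\ge n$, this gives

$$H=O(\sqrt nL)\quad\text{at the minimizer}. \tag{16}$$

The same holds for the diagonal problem.

The next lemma shows that noise correlations are negligible when every coordinate rarely leaves the cube.

**Lemma 3.** *If $\theta\to1$ and $\min_{j,\pm}z_j^\pm\ge(1-o(1))L$, then $G-G_0=o(G_0+\sqrt n/L)$.*

*Proof.* Let $d$ be the distance from $\chi$ to $[-T,T]^p$ in the norm $(b^T\Psi^{-1}b)^{1/2}$, so that $G=\mathrm Ed^2$. Put

$$d_0^2=\sum_js_j^2\zeta_j^2,\qquad Y=(\Psi-\mathrm{diag}\,\Psi)\zeta,\qquad \eta_j=\big(|Y_j|-(T-|\chi_j|)_+\big)_+ .$$

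Then $G_0=\mathrm Ed_0^2$ and $|\zeta^TY|\le\|\zeta\|\|\eta\|$.

If $\|\chi-b\|_\infty\le T$, then $\zeta^Tb\ge d_0^2$. Hence $b^T\Psi^{-1}b\ge2\zeta^Tb-\zeta^T\Psi\zeta\ge d_0^2-\zeta^TY$. In the other direction, $|(\chi-\Psi\zeta)_j|\le T+\eta_j$, which gives $d\le(d_0^2+\zeta^TY)^{1/2}+\|\eta\|/\sqrt k$. Therefore

$$|d^2-d_0^2|\le C(d_0\|\eta\|+\|\eta\|^2),$$

and it suffices to prove $\mathrm E\|\eta\|^2=o(G_0+\sqrt n/L)$.

With $\bar Y=Y-\mathrm EY$, we have

$$\eta_j\le|\mathrm EY_j|+|\bar Y_j|\,1\{|\chi_j|\ge T-|\bar Y_j|\}.$$

The means are negligible, because $\|\mathrm EY\|^2\le K^2\sum_jP(\zeta_j\ne0)\,\mathrm E\zeta_j^2=o(G_0)$.

Next consider the event $|\bar Y_j|>\sqrt L$. A Lipschitz function $\psi$ of a standard Gaussian vector satisfies $\mathrm E|\psi-\mathrm E\psi|^8\le C\,\mathrm E\|\nabla\psi\|^8$ (Pisier 1986). Regarding $Y_j$ as a function of $\Psi^{-1/2}e$, we have

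$$\|\nabla Y_j\|^2\le C\sum_i\Psi_{ij}^2\,1\{\zeta_i\ne0\}\le C' .$$

Thus $\sum_j\mathrm E\bar Y_j^8\le CQ$. Since $M_0(z)\le CL^2M_2(z)$ for $z\le2L$, we also have $Q\le CL^2G_0+o(1)$. It follows that

$$\sum_j\mathrm E\big[\bar Y_j^2;|\bar Y_j|>\sqrt L\big]\le CQ/L^3=o(G_0+1).$$

There remains the event on which $|\bar Y_j|\le\sqrt L$ and $|\chi_j|\ge T-\sqrt L$. On it, $|e_j|\ge(1-o(1))s_jL$. Write $e_j=e_j'+e_j''$, where $e_j'=\mathrm E(e_j\mid e_i,\,i\ne j)$. By A.1, the variance of $e_j''$ lies in $[k,K]$, so $\mathrm{Var}(e_j')\le(1-k/K)s_j^2$.

The variable $e_j''$ is independent of $Y_j$, which depends only on the other coordinates. The case $|e_j''|>\sqrt L$ therefore contributes $o(1)\,\mathrm E\|\bar Y\|^2=o(G_0)$ in total. In the other case, $|e_j'|\ge(1-o(1))s_jL$. This contributes at most

$$2Lp\,e^{-(1+c)L^2/2}=2L\sqrt n\,e^{-cL^2/2}=o(\sqrt n/L).\qquad∎$$

### Proof of Theorem 2

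Here $T=\ell L$.

*Step 1: the constraints of (4).* Consider any sequence of points with $H_0=O(\sqrt nL)$, and fix a small $\varepsilon>0$. By A.3 and compactness, for large $p$ every ball of radius $\varepsilon$ centred in $\mathcal S$ contains at least $c_\varepsilon p$ pairs. By (15), one of them satisfies $T-|a_j^Tw|\ge(1-\varepsilon)\theta s_jL$. As $\varepsilon$ is arbitrary,

$$\max_{(a,s)\in\mathcal S}\{|a^Tw|+sL\}\le\ell L+o(L+\|w\|).$$

A.2 gives $\max_{\mathcal S}|a^Tw|\ge c\|w\|$. Consequently $\|w\|=O(L)$, every limit point of $w/L$ is feasible in (4), and

$$(1-o(1))L\le z_j^\pm\le CL\quad\text{for all }j. \tag{17}$$

*Step 2: the diagonal problem.* By (16), Step 1 applies to the minimizer of the diagonal problem. At this point put

$$x_j^\pm=\tau\,\mathrm E(\pm\zeta_j)_+=\frac{\tau\theta M_1(z_j^\pm)}{s_j},\qquad S=\sum_{j,\pm}x_j^\pm,\qquad U=\sum_{j,\pm}s_jx_j^\pm .$$

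By (13),

$$\sum_j(x_j^+-x_j^-)a_j=\beta-\tau w\to\beta. \tag{18}$$

In particular, $U$ is bounded away from zero.

The terms with $z_j^\pm>L$ contribute $O(L^{-2})$ to $U$, $O(\sqrt n/L)$ to $Q$, and $O(\sqrt n/L^3)$ to $G_0$. All other terms have $z_j^\pm\sim L$, by (17). The asymptotics of $M_i$ therefore give

$$Q\sim\frac{LU}{\tau},\qquad G_0\sim\frac{2U}{\tau L},\qquad \sum_{j,\pm}\theta s_jz_j^\pm x_j^\pm\sim LU .$$

Together with (13), the first two relations yield

$$\tau^2H_0\sim\frac{2\tau U}{L}+\big(U^2+\sigma^2\|w/L\|^2\big)\frac{L^2}{n}. \tag{19}$$

By the definition of $z_j^\pm$ and (18), the third relation reads $\ell S-(\beta-\tau w)^Tw/L\sim U$. Since $U\le s_{\max}S$ and $\ell>s_{\max}$, both $S$ and $U$ are bounded.

Let $(v,S_*,U_*)$ be a limit point of $(w/L,S,U)$. Then

$$\ell S_*-U_*=\beta^Tv\le V(\ell).$$

Now let $v'$ be feasible in (4) at some $\ell'>s_{\max}$. Multiply $\pm a_j^Tv'\le\ell'-s_j$ by $x_j^\pm$, sum, and use (18). This gives

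$$\ell'S_*-U_*\ge V(\ell')\quad\text{for all }\ell'>s_{\max}.$$

Thus $v$ is a maximizer in (4), and the line $\ell'\mapsto\ell'S_*-U_*$ touches $V$ from above at $\ell$. Differentiability gives $S_*=V'(\ell)$ and $U_*=\kappa_\ell>0$, and uniqueness gives $v=v_\ell$. Hence (19) is asymptotic to the expression in (5). If $\log p=o(n^{1/3})$, the last term of (19) is negligible whatever $v$ is.

*Step 3: correlated noise.* Let $H_0^*$ be the value of $H_0$ at the minimizer of Step 2. By (19), $H_0^*\asymp\sqrt n/L+L^2=O(\sqrt nL)$. Step 1 and Lemma 3 apply to every sequence of points with $\min(H,H_0)\le16H_0^*$. Uniformly on this set, therefore,

$$|\sqrt H-\sqrt{H_0}|=o\big(\sqrt{H_0^*}\big).$$

Apply Lemma 1 to $\sqrt H$ and $\sqrt{H_0}$, with each point as its own partner. It gives $R(\lambda)\sim\tau^2H_0^*$.

Finally, apply Theorem 1 with $t^2=\log n$. Here $\Delta=O(\log n/n)$ and $cn^{-2/3}\le R(\lambda)\to0$, so (5) follows. ∎

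Differentiability and uniqueness were used only to identify the constants. Under A.3, every $\ell>s_{\max}$ therefore gives

$$R(\lambda)\asymp\frac1{\sqrt nL}+\frac{L^2}{n}. \tag{20}$$

### Proof of Theorem 3

We first prove each assertion for $R^*$. Throughout, $(w,\theta)$ is the minimizer for the penalty under consideration, and we pass to subsequences when needed.

*Part (a).* The upper bound is (16).

For the example, take $m=1$, $\beta=\sigma=1$, $p=n$ and $\Psi$ diagonal. Among the first $p$ variables, let $N\sim\sqrt{p/\log p}=\sqrt n/L$ have $(a_j,s_j)=(10,1)$. Let the others alternate between $(1,1)$ and $(0,3)$. Then A.1 and A.2 hold.

Suppose that $H=o(\sqrt nL)$ along some sequence of penalties. Applying (15) to the variables of type $(0,3)$ gives $T\ge(3-o(1))L$. Moreover $N(10|w|-T)_+^2\le CH$, so $10|w|\le T+o(L)$.

The variables of type $(1,1)$ thus have $z_j^\pm\ge2L$, and they contribute $o(1)$ to $A\,\mathrm E\zeta$. Those of type $(10,1)$ contribute at most $10\sqrt{NH}=o(\sqrt n)$. Also $|w|\le\sqrt H=o(\sqrt n)$. This contradicts the equation $w+A\,\mathrm E\zeta=\sqrt n$ in (13).

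*Part (b).* The upper bound under A.3 is (20). For the lower bound, take any sequence of penalties. We may assume $H=O(\sqrt nL)$, since otherwise $R(\lambda)$ exceeds the claimed order. Then (15) holds and $\|w\|=o(\sqrt n)$.

Use (11) with $\xi=\beta/L$. As the loadings are bounded, this moves each $z_j^\pm$ by $O(1/L)$. By (12) and (14),

$$\frac{2\|\beta\|^2}{\tau L}\le\|w+\xi\|^2-\|w\|^2+G(w+\xi,\theta)\le o(\sqrt n/L)+CG(w,\theta).$$

Thus $G(w,\theta)\ge c\sqrt n/L$, and $R(\lambda)\ge c/(\sqrt nL)$.

It remains to show that $R(\lambda)\ge cL^2/n$. Fix a small $c_3>0$. The claim is immediate if $\|w\|\ge c_3L$. Otherwise (15) gives $z_j^\pm\ge cL$ for all $j$. Replacing $\theta$ by $\theta'=\theta/(1+b/L^2)$ then multiplies each $M_2(z_j^\pm)$ by at most $e^{-cb}$. For a large constant $b$, (12) gives $G(w,\theta')\le G(w,\theta)/2$. By stationarity in $\theta$ and convexity,

$$2n(1-\theta)=\partial_\theta G(w,\theta)\ge\frac{G(w,\theta)}{2(\theta-\theta')}\ge c\sqrt nL .$$

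Hence $R(\lambda)\ge\sigma^2(1-\theta)^2\ge cL^2/n$.

*Part (c).* Define $w_0$ and $J$ by

$$p\,w_0^{\nu-1}L^{2-\nu}=\sqrt n,\qquad J=p(w_0/L)^\nu .$$

Then $JL^2=\sqrt n\,w_0$, $w_0\to0$, and $J^{\nu-1}=(\sqrt n/L)^\nu/p\to\infty$. The claimed order is $JL^2/n$.

Suppose that $H=O(\sqrt nL)$, so that $T\ge cL$. Every variable with $|a_j^Tw|>2T$ contributes at least $T^2/K$ to $G_0$. If $\|w\|>2T$, A.4 would give $H\ge cpT^2$, which is impossible. We can therefore use A.4 with $x=2T/\|w\|$ and obtain

$$p(\|w\|/T)^\nu\le C(1+H/T^2). \tag{21}$$

For the upper bound take $T=2\sqrt KL$. Then $H(0,1)\to0$, and (21) applies by (16). From (11), $H\le1+C\sqrt n\|w\|$. With $b=\|w\|/w_0$, (21) becomes $Jb^\nu\le C(1+Jb)$. Hence $b=O(1)$ and $H=O(JL^2)$.

For the lower bound, suppose that $H=o(JL^2)$ along some sequence of penalties. Then (15) and (21) hold. Applying A.4 to the coordinate vectors shows that $\#\{j:\|a_j\|>x\}\le Cpx^{-\nu}$ for all $x>0$. Fix $b\in(0,1]$ and put $\xi=bw_0\beta$. We bound $G_0(w+\xi,\theta)$ by dividing the variables into three groups.

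1. Consider those with $\|a_j\|(\|w\|+\|\xi\|)>T/2$. By (21) there are at most $CJ$ of them. The sum of their $\|a_j\|^2$ is at most $C\sum_{i\le CJ}(p/i)^{2/\nu}\le CJL^2/w_0^2$. Since $x\mapsto(|x|-T)_+$ is Lipschitz, they contribute at most $2G_0(w,\theta)+Cb^2JL^2$.
2. Of the others, at most $Cp(Lw_0)^\nu=CJL^{2\nu}$ have $\|a_j\|w_0>1/L$. Each contributes at most $CM_2(cL)$, for a total of $o(J)$.
3. For the rest, $z_j^\pm$ moves by $O(1/L)$. By (14) they contribute at most $CG_0(w,\theta)+o(1)$.

Also $\|w+\xi\|^2=o(JL^2)$. Thus (11) gives

$$cbJL^2\le H(w+\xi,\theta)\le Cb^2JL^2+o(JL^2),$$

with $c$ and $C$ independent of $b$. This is false for small $b$.

*From $R^*$ to $\mathrm{MSE}^*$.* Apply Theorem 1 and Lemma 2 with $t^2=\log n$.

We first exclude $\lambda<\lambda_0$. At $\lambda_0$ we have $T\to0$, so every point satisfies either $|1-\theta|\ge1/2$ or $G\ge cp$. Hence $\phi_{\lambda_0}$ is bounded below by a positive constant. For $\lambda<\lambda_0$, we have $\phi_\lambda\ge\phi_{\lambda_0}$ and $\mathcal P_\lambda\subset\mathcal P_{\lambda_0}$. Together with Lemma 2(i), this shows that $R(\lambda)$ and $\mathrm{MSE}(\lambda)$ are bounded away from zero, uniformly over these penalties.

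A.2 gives $\log\Lambda=O(\log p)$, so $\Delta=O(\log p/n)$. The upper bound in (a) now follows from (3) and (16).

For bounded loadings, and in case (c), we have $\Delta=O(\log n/n)=o(R^*)$ and $R^*\to0$. Applying (3) at a near-minimizer of $R$ gives $\mathrm{MSE}^*\le(1+o(1))R^*$. At any $\lambda$ with $\mathrm{MSE}(\lambda)\le R^*$, it gives $\mathrm{MSE}(\lambda)\ge R(\lambda)-o(R^*)$, uniformly in $\lambda$. Thus $\mathrm{MSE}^*/R^*\to1$ in probability, and the remaining assertions follow. ∎
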